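# The Exact Cost of Winning a Competition for Influence from Topology Alone in the Friedkin-Johnsen Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stubborn agents who compete for influence in the Friedkin-Johnsen model. A designer helps one of them by shifting weight between the in-edges of agents. Shrinate, Seshadri and Tripathy gave weight-independent conditions under which one such modification helps, for two stubborn agents in networks with a node on every cycle. We determine *how much* influence can be guaranteed, on every strongly connected network.

The effort of a modification is the logarithm of the factor by which it weakens an edge. The in-edges of the preferred agent are held fixed unless it shields some other agent from all rivals. For any number of rivals and any convex budget on effort, we prove that a sequence of modifications chosen without the weights achieves exactly the worst-case influence of an optimal designer who knows them. Every step of this sequence increases the influence, whatever the weights. For two stubborn agents, we obtain the least effort that guarantees a given influence in closed form, from a chain of minimum cuts. We also show that minimising the number of modifications is NP-hard, and give a sharp bound for it when each modification moves a limited fraction of an edge.

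## I. INTRODUCTION

The opinions held in a group are often shaped by a few members who are reluctant to change their own. The Friedkin-Johnsen (FJ) model [2] describes such members as stubborn agents, and influence centrality [3] measures their shares in the final opinion. A platform can change these shares by altering what appears in the feeds of its users. It usually knows who follows whom, but not how much weight each user gives to each neighbour. Guarantees that depend only on the topology are therefore valuable.

*Related Literature:* The starting point of this paper is [1]. It considers two stubborn agents in networks of type $\mathcal C^1$, that is, strongly connected networks in which one node lies on every cycle other than self-loops. Its main result [1, Theorem 2] gives two sufficient conditions under which an edge modification increases the influence of a chosen agent for all edge weights. The size of the increase is not bounded. The authors also infer from [1, Theorem 3] that repeated modifications let the weaker agent overtake the stronger one. An increasing sequence need not cross $1/2$, however, and Example 1 shows that this inference fails as stated.

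Influence in the FJ model has an interpretation through absorbing random walks [4]. Edge additions have been optimised for known weights in [5], [6] and, for the median opinion, in [7]. The recent robust formulation [8] treats uncertain initial opinions and adjusts stubbornness, with the weights known. For Markov chains, deciding whether one reachability probability dominates another for all transition probabilities is coNP-complete [9].

Our methods have antecedents in other fields. Interdiction games are solved by network flows in [10], and Markovian evaders are studied in [11]. Geometric programming is used to protect networks in [12], [13], and row-wise uncertainty is standard in robust Markov decision processes [14]. We use the nesting of parametric minimum cuts [15] and the level-set method for total variation problems [16]. The cut problem in Theorem 4 is a directed form of the one in [17].

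We replace the sign guarantee of [1] by an exact and optimal quantitative guarantee, and remove the restriction to type $\mathcal C^1$. Under Assumption 1, which concerns only the feed of the preferred agent, our contributions are as follows:

- For any number of rivals and any convex budget on effort, a plan chosen without the weights has the same worst-case influence as the best response to known weights (Theorem 1). The plan solves a convex program, and its guarantee persists under time-varying weights that are bounded away from zero (Corollary 1).
- For two stubborn agents, we give the least effort that guarantees influence $\gamma$, together with an optimal sequence (Theorem 2). The case $\gamma=1/2$ is the exact cost of closing the gap between the two agents.
- For two stubborn agents and $k$ modifications that each move at most a fixed fraction of an edge, we bound the worst-case influence of the rival within a sharp factor of the informed optimum (Theorem 3). Without the limit on the fraction, we characterise the least $k$ by a cut and show that computing it is NP-hard (Theorem 4).

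Secs. II and III introduce the model and the problem. Sec. IV develops the topological tools, and Sec. V states the results. Sec. VI solves an example, and Sec. VII concludes. The proofs are in the appendices.

## II. PRELIMINARIES

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected digraph on $n$ agents, possibly with self-loops. An edge $(d,b)$ carries information from its tail $d$ to its head $b$ and has weight $w_{bd}>0$. The in-edges of $b$ form its *feed*. We write $\mathcal W$ for the set of row-stochastic matrices $W=[w_{bd}]$ whose positive entries correspond exactly to $\mathcal E$. Inequalities between vectors are entrywise.

### A. Friedkin-Johnsen Model

Let $\beta=\mathrm{diag}(\beta_1,\dots,\beta_n)$. Opinions evolve by

$$\mathbf x(k+1)=(I-\beta)W\mathbf x(k)+\beta\mathbf x(0).\tag{1}$$

The stubborn agents $s_1,\dots,s_r$, with $r\ge2$, have $\beta_{s_i}\in(0,1)$. All other agents have $\beta_b=0$. We put $\alpha_i=(1-\beta_{s_i})/\beta_{s_i}$.

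**Lemma 1** ([2]). *For $W\in\mathcal W$, the opinions converge to $P\mathbf x(0)$, where $P=(I-(I-\beta)W)^{-1}\beta$ is row-stochastic.*

## III. PROBLEM FORMULATION

**Definition 1** ([3]). The *influence centrality* of $s_i$ is

$$c_{s_i}=\frac1n\sum_{b\in\mathcal V}P_{b,s_i}.\tag{2}$$

These numbers sum to one.

### A. Problem formulation

We call $s_1$ the *preferred agent* and the other stubborn agents its *rivals*. Stubbornness is known and cannot be changed. We compare two designers with the same budget. The first knows $W$ and acts optimally. The second must act in the same way for all $W$ in a given set, which is $\mathcal W$ when only the topology is known. *How much influence can each of them guarantee to $s_1$?*

### B. Permissible network perturbations

**Definition 2** ([1]). For distinct nodes $a,b,d$ with $(d,b)$ an edge, the *modification* $(a,b,d)$ moves a fraction $\theta\in(0,1)$ of the weight of $(d,b)$ to $(a,b)$. The latter edge is created if necessary.

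**Definition 3.** The *effort* of this modification is $-\ln(1-\theta)$. The *effort vector* $\mathbf y\in\mathbb R_{\ge0}^{\mathcal E}$ of a finite sequence of modifications records the total effort $y_{db}$ spent on weakening each $(d,b)\in\mathcal E$. We write $|\mathbf y|=\sum_e y_e$.

Effort does not depend on the weights, and weakening an edge in two consecutive steps costs the same as doing so in one. A sequence is *fixed in advance* if its triples and fractions do not depend on $W$.

In [1], the modified network must remain of type $\mathcal C^1$. We drop this requirement, which can prevent overtaking altogether.

**Example 1.** Take the edges $s_1\leftrightarrow s_2$ and $s_1\leftrightarrow v$, with $\beta_{s_1}=9/10$ and $\beta_{s_2}=1/2$. The hypotheses of [1, Theorem 3] hold. Modifications never delete edges, so the network stays of type $\mathcal C^1$ only if every cycle passes through $s_1$. Formula (5) below then applies with $p_{o_2}=0$ and $\bar p\le2/3$. It gives $c_{s_2}\le7/19$ after every such sequence, so $s_2$ never overtakes $s_1$.

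## IV. KEY TOPOLOGICAL PROPERTIES IN A NETWORK

### A. Supporters and plans

**Definition 4.** A node $a$ is a *supporter* if every path from a rival to $a$ contains $s_1$.

Thus $s_1$ is a supporter and no rival is. The node $a$ in condition C1 of [1, Theorem 2] is also a supporter. Since Definition 2 requires $a\ne b$, the feed of $s_1$ needs separate treatment.

**Assumption 1.** If $s_1$ is the only supporter in $\mathcal G$, then the feed of $s_1$ is not modified.

This assumption applies to both designers, and is in force unless stated otherwise. The edges that it protects, together with all self-loops, are called *locked*.

A *plan* is a vector $\mathbf y\in\mathbb R^{\mathcal E}_{\ge0}$ that vanishes on locked edges. To *execute* it, take in any order the edges $(d,b)$ for which $y_{db}>0$ and $d$ is not a supporter. For each of them, apply $(a,b,d)$ with effort $y_{db}$, where $a\neq b$ is any supporter. This sequence is fixed in advance.

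For $\mathbf y\ge0$ and $W\in\mathcal W$, define vectors $g=g(\mathbf y,W)$ and $f=f(\mathbf y,W)$ by

$$f_b=\sum_{d:(d,b)\in\mathcal E}w_{bd}e^{-y_{db}}g_d\ \ (b\in\mathcal V),\qquad g_{s_1}=0,\qquad g_b=\beta_b+(1-\beta_b)f_b\ \ (b\ne s_1).\tag{3}$$

With $\bar g=\frac1n\sum_bg_b$, put

$$c(\mathbf y,W)=\frac{1-\bar g}{1+\alpha_1f_{s_1}}.\tag{4}$$

**Lemma 2.** *System (3) has a unique solution, which is continuous in $(\mathbf y,W)$. Moreover:*

1. *$g_b=0$ if and only if $b$ is a supporter, and every set $\{\mathbf y\ge0:c(\mathbf y,W)\ge\gamma\}$ is convex.*
2. *After any sequence with effort vector $\mathbf y$, we have $c_{s_1}\le c(\mathbf y,W)$.*
3. *Executing a plan $\mathbf y$ gives $c_{s_1}=c(\mathbf y,W)$, and every step strictly increases $c_{s_1}$.*

Consequently, even a designer who knows $W$ gains nothing by moving weight to non-supporters.

### B. The split graph and its cuts

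In this subsection, $r=2$. Form the *split graph* $\mathcal H$ as follows. Delete the out-edges of $s_1$. Redirect each edge entering $s_i$ to a new node $o_i$, for $i=1,2$. Then keep only the nodes reachable from $s_2$. Edges retain their weights, efforts and locks. Let $N$ be the set of nodes of $\mathcal H$ other than $s_2$.

For $p\in[0,1]^N$, set $p_v=0$ on discarded nodes. Let $\bar p=\frac1n(1+\sum_vp_v)$, where the sum is over the non-stubborn agents, and define

$$\Psi(p)=\frac{\bar p+\alpha_1p_{o_1}}{1+\alpha_1p_{o_1}+\alpha_2(1-p_{o_2})}.\tag{5}$$

Since $\bar p<1$, this function is nondecreasing in each coordinate and strictly increasing in $p_{o_1}$.

For a target $\gamma\in(0,1)$, assign the mass $\mu_v=1/n$ to each non-stubborn agent in $N$, and put

$$\mu_{o_1}=\gamma\alpha_1,\qquad\mu_{o_2}=(1-\gamma)\alpha_2,\qquad T=\frac{1-\gamma}{\beta_{s_2}}-\frac1n.\tag{6}$$

For $Y\subseteq N$, write $\mu(Y)=\sum_{v\in Y}\mu_v$. Clearing the denominator in (5) shows that

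$$\Psi(p)\le1-\gamma\iff\sum_{v\in N}\mu_vp_v\le T,\tag{7}$$

and likewise with strict inequalities.

**Lemma 3.** *Let $p_v(\mathbf y,W)$ be the sum, over all walks from $s_2$ to $v$ in $\mathcal H$, of the product of $w_ee^{-y_e}$ over the edges $e$ of the walk. Let $\varphi_v$ be the distance from $s_2$ to $v$ in $\mathcal H$ with edge lengths $\mathbf y$. Then $c(\mathbf y,W)=1-\Psi(p(\mathbf y,W))$, and*

$$\inf_{W\in\mathcal W}c(\mathbf y,W)=1-\Psi\big((e^{-\varphi_v})_{v\in N}\big).\tag{8}$$

So the exact guarantee of a plan is found by one shortest-path computation.

For $Y\subseteq N$, let $\kappa(Y)$ be the number of edges of $\mathcal H$ entering $Y$. Put $\kappa(Y)=\infty$ if one of them is locked. For $z>0$, define

$$F(z)=\min_{Y\subseteq N}\big[z\,\kappa(Y)+\mu(N\setminus Y)\big].\tag{9}$$

**Lemma 4.** *$F$ is concave, nondecreasing and piecewise linear, and equals $\mu(N)$ for large $z$. Its limit $F(0^+)$ is the mass of the nodes of $N$ reachable from $s_2$ along locked edges. If $Y$ and $Y'$ attain the minimum in (9) at $z<z'$ respectively, then $Y'\subseteq Y$.*

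In particular, $F$ has at most $|N|$ breakpoints. Join each $v\in N$ to a sink with capacity $\mu_v/z$, and give unlocked and locked edges the capacities $1$ and $\infty$. Then $F(z)/z$ is the value of a minimum cut, and all breakpoints can be found in polynomial time by parametric maximum flow [15].

## V. IDENTIFICATION OF OPTIMAL EDGE MODIFICATIONS

A *budget* is a nonempty compact convex set $\mathcal Y$ of plans that contains every plan lying entrywise below one of its members. It can express a bound on total effort, prices on edges, and limits on individual edges or feeds. Let $c^{\rm opt}(W)$ be the largest influence of $s_1$ over all sequences with effort vector in $\mathcal Y$. These sequences may depend on $W$ and may move weight to arbitrary nodes.

We also allow partial knowledge of the weights. A set $\mathcal U\subseteq\mathcal W$ is *row-wise convex* if it is a product of nonempty convex sets, one for each row. Examples are $\mathcal W$ itself and the sets defined by interval bounds on the weights.

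**Theorem 1.** *Let $\mathcal G$ be strongly connected with $r\ge2$ stubborn agents, and let Assumption 1 hold. For every budget $\mathcal Y$ and every row-wise convex $\mathcal U$, there is a plan $\mathbf y^*\in\mathcal Y$ such that*

$$\inf_{W\in\mathcal U}c(\mathbf y^*,W)=\inf_{W\in\mathcal U}c^{\rm opt}(W)=:\gamma^*.\tag{10}$$

*Every modification in its execution strictly increases $c_{s_1}$, for every $W\in\mathcal W$.*

Hence any level of influence that can be reached for each $W\in\mathcal U$ separately can be reached for all of them by one sequence. The equality concerns worst cases: for a particular $W$, the informed designer may do better.

**Corollary 1.** *In Theorem 1, let $\mathcal U=\mathcal W$.*

1. *The value $\gamma^*$ and a plan $\mathbf y^*$ are obtained by maximising $\gamma$ subject to $\mathbf y\in\mathcal Y$ and*
$$\begin{aligned}&\bar u+\gamma(1+\alpha_1\xi)\le1,\\&u_b\ge\beta_b+(1-\beta_b)e^{-y_{db}}u_d&&((d,b)\in\mathcal E,\ b\ne s_1),\\&\xi\ge e^{-y_{ds_1}}u_d&&((d,s_1)\in\mathcal E).\end{aligned}\tag{11}$$
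*Here $\gamma,\xi>0$ and $\bar u=\frac1n\sum_bu_b$, with $u_b=0$ for supporters and $u_b>0$ otherwise. The program is convex in $\mathbf y$ and the logarithms of the positive variables.*
2. *Suppose that the weights $W(k)\in\mathcal W$ vary with time, with all positive entries at least some $\varepsilon>0$, and that $\mathbf y^*$ is executed on each $W(k)$. Then the coefficient of $x_{s_1}(0)$ in the mean opinion at time $k$ has lower limit at least $\gamma^*$.*

**Remark 1.** Assumption 1 cannot be dropped from Theorem 1. Appendix A gives a counterexample with four agents.

For two stubborn agents, the optimum is explicit. Let $B(\gamma)$ be the infimum of the numbers $B$ with the following property: for every $W\in\mathcal W$, some sequence of total effort at most $B$, *chosen with knowledge of $W$*, gives $c_{s_1}\ge\gamma$.

**Theorem 2.** *Let $r=2$ and $\gamma\in(0,1)$, and let Assumption 1 hold. If $T\ge\mu(N)$, then $B(\gamma)=0$. If $T<\mu(N)$ and $T\le F(0^+)$, then $B(\gamma)=\infty$.*

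*Otherwise, let $z_0$ be the solution of $F(z_0)=T$, and let $z_1<\dots<z_q$ be the breakpoints of $F$ above $z_0$. Let $Y_j$ attain the minimum in (9) on $(z_{j-1},z_j)$. Then*

$$B(\gamma)=\int_{z_0}^\infty\frac{F'(z)}{z}\,dz=\sum_{j=1}^q\kappa(Y_j)\ln\frac{z_j}{z_{j-1}}.\tag{12}$$

*This effort suffices without knowledge of $W$. The plan*

$$y_e^*=\sum_{j:\ e\text{ enters }Y_j}\ln\frac{z_j}{z_{j-1}}\tag{13}$$

*has $|\mathbf y^*|=B(\gamma)$ and gives $c_{s_1}\ge\gamma$ for every $W\in\mathcal W$.*

The optimal plan thus weakens the edges entering a nested family of groups $Y_1\supset\dots\supset Y_q$. If $\mathcal H$ has no locked edge, then $F(0^+)=0$, and a target $\gamma$ can be guaranteed exactly when $\gamma<1-\beta_{s_2}/n$.

The overtaking claim of [1] becomes true once the network may leave the class $\mathcal C^1$.

**Corollary 2.** *Let $r=2$ and $n\ge3$, and do not impose Assumption 1. There is a sequence fixed in advance, of length at most the out-degree of $s_2$, that gives $c_{s_1}>c_{s_2}$ for every $W\in\mathcal W$. Each of its steps strictly increases $c_{s_1}$.*

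We next count modifications instead of measuring effort. Fix $k\in\mathbb N$ and $\theta\in(0,1)$. For each $W$, take the infimum of $c_{s_2}$ over all sequences of at most $k$ modifications, each moving a fraction at most $\theta$. Let $\delta$ be the supremum of these values over $W\in\mathcal W$.

**Theorem 3.** *Let $r=2$ and let Assumption 1 hold. There is a sequence fixed in advance, of at most $k$ modifications that each move the fraction $\theta$, which gives*

$$c_{s_2}\le\frac{1+\alpha_2\theta}{1-\theta}\,\delta\qquad\text{for all }W\in\mathcal W.\tag{14}$$

*For every $\theta$ and $\beta_{s_2}$, this is the smallest factor valid for all $\mathcal G$, $k$ and $\beta_{s_1}$, even among networks of type $\mathcal C^1$.*

**Theorem 4.** *Let $r=2$ and $\gamma\in(0,1)$, let Assumption 1 hold, and allow arbitrary fractions. A sequence of at most $k$ modifications, fixed in advance and with $\inf_{W\in\mathcal W}c_{s_1}>\gamma$, exists if and only if some $Y\subseteq N$ satisfies*

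$$\kappa(Y)\le k\qquad\text{and}\qquad\mu(N\setminus Y)<T.\tag{15}$$

*Deciding this is NP-complete, even for $\gamma=\beta_{s_2}=1/2$ and networks of type $\mathcal C^1$ without self-loops.*

## VI. AN ILLUSTRATIVE EXAMPLE

Take $n=100$, $\beta_{s_1}=\beta_{s_2}=10/11$ and $\gamma=1/2$. The rival $s_2$ has edges to nine agents, each of which has an edge to a relay. The relay has an edge to the leader of a community $C_1$ of 60 agents, and to the leader of a community $C_2$ of 28 agents. Each leader has an edge to every other member of its community. Every non-stubborn agent has edges to $s_1$ and $s_2$, and $s_1$ has an edge to $s_2$. By (8), the unmodified network guarantees only $c_{s_1}\ge1/110$.

Measure masses and $z$ in units of $1/n$. Then $\mu_{o_1}=\mu_{o_2}=5$, $\mu(N)=108$, $T=54$, and

$$F(z)=\min\{9z,\ 2z+20,\ z+48,\ 108\}.$$

The four terms come from the sets $N$, $C_1\cup C_2$, $C_1$ and $\emptyset$. A matching flow with edge capacity $z$ is split equally among the nine agents. It delivers $\min(z,60)$ to $C_1$, $\min(z,28)$ to $C_2$, and $\min(7z,20)$ to the other nodes, in proportion to their masses.

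Thus $(z_0,z_1,z_2)=(17,28,60)$ and $B(1/2)=\ln(1680/289)\approx1.76$. The optimal plan leaves the fractions $17/60$ and $17/28$ on the edges entering $C_1$ and $C_2$, and moves the rest to $s_1$. Weakening the nine out-edges of $s_2$ equally would cost $9\ln2\approx6.24$. Weakening only the edge entering $C_1$ would cost $\ln10\approx2.30$, although it needs the fewest modifications.

## VII. CONCLUSIONS AND FUTURE WORKS

Under Assumption 1 and a convex budget on effort, a plan chosen from the topology matches the worst-case performance of a designer who knows the weights. This holds on every strongly connected network and against any number of rivals. For two stubborn agents, the plan and its cost are given by nested minimum cuts.

We have not obtained a closed form, or an analogue of Theorem 3, for several rivals. It also remains open to find the optimal plan when Assumption 1 is dropped, or when the network must stay of type $\mathcal C^1$.

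## Appendix A

**Proof of Theorem 1.** By Lemma 2, $c^{\rm opt}(W)=\max_{\mathbf y\in\mathcal Y}c(\mathbf y,W)$, and the last assertion holds. It remains to find $\mathbf y^*\in\mathcal Y$ with $c(\mathbf y^*,W)\ge\gamma^*$ for all $W\in\mathcal U$, since the reverse inequality in (10) is immediate. We use the notation $A,\beta'$ and the comparison principle (16) from Appendix B.

*Step 1: worst weights for a fixed plan.* Let $\mathcal K\subseteq\mathcal W$ be compact and row-wise convex. Define

$$R(\mathbf y)=\{W\in\mathcal K:\ f(\mathbf y,W)\ge f(\mathbf y,W')\text{ for all }W'\in\mathcal K\}.$$

By (3) and (4), every member of $R(\mathbf y)$ minimises $c(\mathbf y,\cdot)$ on $\mathcal K$. By continuity, $R$ has a closed graph. We show by policy improvement that $R(\mathbf y)$ is nonempty and convex.

Call $W\in\mathcal K$ *greedy* if, for each $b$, its row $b$ maximises $\sum_dw'_{bd}e^{-y_{db}}g_d(\mathbf y,W)$ over the rows $w'_b$ allowed in $\mathcal K$.

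Suppose that $W$ is greedy, and let $g=g(\mathbf y,W)$. For any $W'\in\mathcal K$ we have $g\ge\beta'+A(\mathbf y,W')g$. So (16) gives $g\ge g(\mathbf y,W')$, and then $f(\mathbf y,W)\ge f(\mathbf y,W')$. Hence $W\in R(\mathbf y)$.

Suppose that $W$ is not greedy. Replace one row $b$ by a strictly better one to obtain $W'\in\mathcal K$. Then $g\le\beta'+A(\mathbf y,W')g$, so $g(\mathbf y,W')\ge g$. It follows that $f(\mathbf y,W')\ge f(\mathbf y,W)$, with strict inequality at $b$.

Therefore every maximiser of $\sum_bf_b(\mathbf y,\cdot)$ on the compact set $\mathcal K$ is greedy, and $R(\mathbf y)$ is the nonempty set of greedy matrices. Its members share the same $f$, and hence the same $g$. Conversely, if all rows of a matrix maximise the linear forms defined by this $g$, then $(g,f)$ solves (3) for that matrix, which is thus greedy. So $R(\mathbf y)$ is a product of convex sets.

*Step 2: a saddle point.* Let $Q(W)$ be the set of maximisers of $c(\cdot,W)$ on $\mathcal Y$. By Lemma 2, it is nonempty and convex, and $Q$ has a closed graph.

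Kakutani's theorem [18] states that a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if it has a closed graph and nonempty convex values. Apply it to $(\mathbf y,W)\mapsto Q(W)\times R(\mathbf y)$ on $\mathcal Y\times\mathcal K$. If $\mathcal K\subseteq\mathcal U$, the fixed point $(\mathbf y^\circ,W^\circ)$ satisfies

$$c(\mathbf y^\circ,W)\ge c(\mathbf y^\circ,W^\circ)=c^{\rm opt}(W^\circ)\ge\gamma^*\qquad(W\in\mathcal K).$$

*Step 3: compactness.* Any finitely many matrices of $\mathcal U$ lie in a compact row-wise convex $\mathcal K\subseteq\mathcal U$, namely the product of the convex hulls of their rows. By Step 2, the closed sets $\{\mathbf y\in\mathcal Y:c(\mathbf y,W)\ge\gamma^*\}$, for $W\in\mathcal U$, have the finite intersection property. Since $\mathcal Y$ is compact, they have a common point $\mathbf y^*$. ∎

**Proof of Corollary 1.** *Part 1.* Consider a feasible point of (11) and any $W\in\mathcal W$. Averaging the constraints with the weights $w_{bd}$ gives $u\ge\beta'+Au$. Hence $u\ge g(\mathbf y,W)$ and $\xi\ge f_{s_1}(\mathbf y,W)$. So $c(\mathbf y,W)\ge\gamma$ for all $W$, and $\gamma\le\gamma^*$.

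Conversely, take $\mathbf y^*$ from Theorem 1, and note that $\gamma^*\ge\beta_{s_1}/n>0$ by (4). For small $\varepsilon>0$, let $\mathcal K_\varepsilon$ consist of the matrices in $\mathcal W$ whose positive entries are at least $\varepsilon$. Let $W_\varepsilon\in\mathcal K_\varepsilon$ be greedy for $\mathbf y^*$. As $\varepsilon\downarrow0$, the bounded quantities $g(\mathbf y^*,W_\varepsilon)$ and $f_{s_1}(\mathbf y^*,W_\varepsilon)$ increase to limits $u$ and $\xi$.

Greediness gives $f_b\ge(1-n\varepsilon)e^{-y^*_{db}}g_d$ for every edge $(d,b)$. So the limits satisfy the last two lines of (11). The first line holds with $\gamma=\gamma^*$, because $c(\mathbf y^*,W_\varepsilon)\ge\gamma^*$. Lemma 2 gives the required signs of $u$. Also $\xi>0$, because some in-neighbour of $s_1$ is not a supporter.

In logarithmic variables, each nontrivial constraint says that a sum of exponentials of affine functions is at most one. Hence the program is convex.

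*Part 2.* Let $\tilde W(k)$ be the modified matrices, and let $\mathbf e$ be the unit vector of $s_1$. The vector $h(k)$ of coefficients of $x_{s_1}(0)$ obeys

$$h(k+1)=(I-\beta)\tilde W(k)h(k)+\beta_{s_1}\mathbf e.$$

Take $u,\xi$ as above and put $\underline h=(\mathbf 1-u)/(1+\alpha_1\xi)$. Since $u$ vanishes on supporters, (11) gives

$$\underline h\le(I-\beta)\tilde W(k)\underline h+\beta_{s_1}\mathbf e.$$

Thus $h(k+1)-\underline h\ge(I-\beta)\tilde W(k)(h(k)-\underline h)$.

The modified weights on $\mathcal E$ are bounded away from zero, and each node is reached from $s_1$ in fewer than $n$ steps. So the row sums of any product of $n$ consecutive matrices $(I-\beta)\tilde W(k)$ are at most a constant smaller than one. Therefore $\liminf_kh(k)\ge\underline h$. The mean of $\underline h$ is at least $\gamma^*$ by (11). ∎

**Proof of Theorem 2.** Apply Theorem 1 with $\mathcal U=\mathcal W$ and the budget $|\mathbf y|\le B$, and use (7) and (8). This shows that $B(\gamma)$ is the infimum of $|\mathbf y|$ over plans satisfying

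$$\sum_{v\in N}\mu_ve^{-\varphi_v}\le T.\tag{$*$}$$

If $T\ge\mu(N)$, the zero plan is feasible. For every plan, $\varphi_v=0$ on the nodes reachable along locked edges. So the left side of $(*)$ is at least $F(0^+)$, and is strictly larger unless $F(0^+)=\mu(N)$. This proves the second case. In the remaining case, $z_0$ exists and is unique by Lemma 4.

*Upper bound.* By Lemma 4, $Y_1\supseteq\dots\supseteq Y_q$. Put $Y_{q+1}=\emptyset$, which is the minimiser beyond $z_q$. Each $\kappa(Y_j)$ is finite, so (13) is a plan. Its total effort is (12), because $F'=\kappa(Y_j)$ on $(z_{j-1},z_j)$.

A path from $s_2$ to $v\in Y_j$ enters each of $Y_1,\dots,Y_j$. Hence $\varphi_v\ge\ln(z_j/z_0)$. Continuity of $F$ at $z_j$ gives

$$\mu(Y_j\setminus Y_{j+1})=z_j\big(\kappa(Y_j)-\kappa(Y_{j+1})\big).$$

Therefore

$$\sum_v\mu_ve^{-\varphi_v}\le\mu(N\setminus Y_1)+\sum_{j=1}^q\frac{z_0}{z_j}\mu(Y_j\setminus Y_{j+1})=\mu(N\setminus Y_1)+z_0\kappa(Y_1)=F(z_0)=T.$$

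*Lower bound.* Let a plan $\mathbf y$ satisfy $(*)$, and put $Z_t=\{v\in N:\varphi_v>t\}$ for $t\ge0$. An edge $(d,b)$ of $\mathcal H$ enters $Z_t$ exactly when $\varphi_d\le t<\varphi_b$. Moreover, $\varphi_b-\varphi_d\le y_{db}$. So no locked edge enters $Z_t$, and

$$\int_0^\infty\kappa(Z_t)\,dt\le|\mathbf y|,\qquad\int_0^\infty e^{-t}\mu(N\setminus Z_t)\,dt=\sum_v\mu_ve^{-\varphi_v}\le T.$$

Using (9) and integrating by parts, we obtain

$$\begin{aligned}z_0|\mathbf y|+T&\ge\int_0^\infty e^{-t}\big[z_0e^t\kappa(Z_t)+\mu(N\setminus Z_t)\big]\,dt\\&\ge\int_0^\infty e^{-t}F(z_0e^t)\,dt=F(z_0)+z_0\int_{z_0}^\infty\frac{F'(z)}z\,dz.\end{aligned}$$

Since $F(z_0)=T$, the effort $|\mathbf y|$ is at least (12). ∎

**Proof of Corollary 2.** Apply $(s_1,b,s_2)$ with effort $t$ for each non-stubborn out-neighbour $b$ of $s_2$. These steps are strict improvements by Lemma 2. In the resulting network, $p_v\le e^{-t}$ for every non-stubborn $v$.

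If $(s_2,s_1)$ is an edge, also apply $(a,s_1,s_2)$ with effort $t$, where $a$ is any non-stubborn agent. This changes only $p_{o_1}$, and lowers it because $p_a<1$. So this step is also a strict improvement.

In either case, $p_{o_1}\le2e^{-t}$ at the end. By (5), $c_{s_2}\le1/n+(1+2\alpha_1)e^{-t}$, which is below $1/2$ for large $t$. ∎

**Proof of Theorem 3.** Put $\ell=-\ln(1-\theta)$. Every sequence in the definition of $\delta$ has effort at most $k\ell$. By Theorem 1 and (8), some plan has $|\mathbf y|\le k\ell$ and $\Psi(p)\le\delta$, where $p_v=e^{-\varphi_v}$.

For $\omega\in[0,1)$, let $j_v=\lfloor\varphi_v/\ell+\omega\rfloor$, so that $j_{s_2}=0$. Weaken each edge $(d,b)$ of $\mathcal H$ exactly $\max(j_b-j_d,0)$ times, each time moving the fraction $\theta$ to a supporter. Locked edges are untouched, since they satisfy $\varphi_b\le\varphi_d$. Averaged over $\omega$, the number of modifications of $(d,b)$ is $\max(\varphi_b-\varphi_d,0)/\ell\le y_{db}/\ell$. So some $\omega$ uses at most $k$ modifications in total.

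The new distances satisfy $\varphi'_v\ge\ell j_v>\varphi_v-\ell$. Hence $p'_v=e^{-\varphi'_v}$ satisfies $(1-\theta)p'\le p$. Replacing $p'$ by $(1-\theta)p'$ in (5) multiplies the numerator by at least $1-\theta$. It increases the denominator, which is at least one, by at most $\alpha_2\theta$. Thus

$$\delta\ge\Psi(p)\ge\Psi\big((1-\theta)p'\big)\ge\frac{1-\theta}{1+\alpha_2\theta}\,\Psi(p'),$$

and (14) follows from (8).

*Sharpness.* Take a hub $m$, nodes $a_1,\dots,a_{k+1}$, and nodes $v_1,\dots,v_L$ with $L>k$. The edges are $(s_1,m)$ and all of

$$(s_2,a_i),\quad(a_i,m),\quad(m,v_j),\quad(v_j,s_1),\quad(v_j,s_2).$$

Then $n=L+k+4$, and every cycle passes through $m$.

Knowing $W$, apply $(s_1,m,a_i)$ with fraction $\theta$ to the $k$ heaviest edges $(a_i,m)$. Then $p_v\le\tau:=1-\theta k/(k+1)$ at $m$, at every $v_j$, and at $o_1$ and $o_2$. Hence

$$\delta\le\frac{\tau+(k+2)/n+\alpha_1}{1+\alpha_2(1-\tau)}.$$

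A sequence fixed in advance weakens at most $k$ edges. It leaves some path $s_2\to a_i\to m$ untouched, as well as all three edges at each of at least $L-k$ nodes $v_j$. So $\varphi=0$ at these nodes and at $o_1,o_2$. By Lemma 2 and (8), $\sup_Wc_{s_2}\ge(L-k)/n$.

Let $L\to\infty$, then $\alpha_1\to0$, then $k\to\infty$. The ratio of the two bounds tends to $(1+\alpha_2\theta)/(1-\theta)$. ∎

**Proof of Theorem 4.** Suppose that $Y$ satisfies (15). Put effort $t$ on each edge entering $Y$. Then

$$\sum_v\mu_ve^{-\varphi_v}\le\mu(N\setminus Y)+e^{-t}\mu(Y)<T$$

for large $t$, and (7) and (8) give the claim.

Conversely, let a sequence with the stated property have effort vector $\mathbf y$. Lemma 2, (7) and (8) give $\sum_v\mu_ve^{-\varphi_v}<T$. Take $Y=\{v:\varphi_v>0\}$. Every edge entering $Y$ has positive effort, so $\kappa(Y)\le k$. Also $\mu(N\setminus Y)\le\sum_v\mu_ve^{-\varphi_v}<T$.

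For rational data, $Y$ is a certificate, so the problem is in NP. For hardness we reduce from CLIQUE [19]. Take an undirected graph with more than $k\geq1$ vertices. Create a node for each vertex $v$ and for each edge $e$. Add $(s_1,s_2)$, all edges $(s_2,v)$, $(v,s_1)$ and $(e,s_1)$, and the edges $(v,e)$ for $v\in e$. This network is strongly connected, and every cycle passes through $s_1$.

Put $L=k(k+1)/2$, $\alpha_1=2L/n$ and $\gamma=\beta_{s_2}=1/2$. Then $T=1-1/n$. The node $o_2$ is discarded. There are more than $k$ edge-disjoint paths from $s_2$ to $o_1$, so $\kappa(Y)\le k$ forces $o_1\notin Y$. For such $Y$,

$$\mu(N\setminus Y)=\frac{n-2-|Y|+L}{n}.$$

So (15) is equivalent to $\kappa(Y)\le k$ and $|Y|\ge L$.

The vertices and edges of a $k$-clique form such a set. Conversely, given such a $Y$, let $S$ consist of the vertices that lie in $Y$ or belong to an edge in $Y$. Each $v\in S$ accounts for a different edge entering $Y$: the edge $(s_2,v)$ if $v\in Y$, and some $(v,e)$ otherwise. Hence $|S|\le k$. The set $Y$ consists of vertices of $S$ and edges within $S$. So $|Y|\ge L$ forces $S$ to be a $k$-clique. ∎

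**Counterexample for Remark 1.** Take the edges $(s_1,s_2)$, $(s_2,a)$, $(s_2,b)$, $(a,s_1)$ and $(b,s_1)$. Allow total effort $2$ on the out-edges of $s_2$, effort $\ln2$ on each in-edge of $s_1$, and no effort on $(s_1,s_2)$. Then $p_{o_2}=0$ after every allowed sequence.

Consider a sequence fixed in advance, with efforts $y_a\ge y_b$ on $(s_2,a)$ and $(s_2,b)$, without loss of generality. Afterwards, $p_a\ge e^{-y_a}$ and $p_b\ge e^{-y_b}$, so $p_a+p_b\ge2/e$. At least half the weight of $(b,s_1)$ remains. As the initial weight of this edge tends to one,

$$\liminf p_{o_1}\ge\tfrac12(e^{-y_a}+e^{-y_b})\ge1/e.$$

So the worst-case value of $c_{s_2}$ is at least $\Psi$ evaluated at $p_a=p_b=p_{o_1}=1/e$.

Now suppose that $W$ is known and, by symmetry, that $w_{s_1a}\ge1/2$. Apply $(s_1,a,s_2)$ and $(s_1,b,s_2)$ with efforts $1+\varepsilon$ and $1-\varepsilon$. Then apply $(a,s_1,b)$ with effort $\ln2$. Uniformly in $W$,

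$$p_a+p_b=\frac2e+O(\varepsilon^2),\qquad p_{o_1}\le\frac{3e^{-\varepsilon}+e^{\varepsilon}}{4e}=\frac{1-\varepsilon/2}{e}+O(\varepsilon^2).$$

Since $\partial\Psi/\partial p_{o_1}>0$, the informed worst case is strictly better for small $\varepsilon$. ∎

## Appendix B

**Proof of Lemma 2.** Let $A=A(\mathbf y,W)$ have entries $(1-\beta_b)w_{bd}e^{-y_{db}}$ for $b,d\ne s_1$, and let $\beta'=(\beta_b)_{b\ne s_1}$. On these coordinates, (3) reads $g=\beta'+Ag$.

The matrix $A$ is dominated by a proper principal submatrix of the irreducible stochastic matrix $W$. Its spectral radius is therefore less than one. So $g=(I-A)^{-1}\beta'=\sum_{j\ge0}A^j\beta'$ is unique and continuous, and

$$u\ge\beta'+Au\ \Rightarrow\ u\ge g,\qquad u\le\beta'+Au\ \Rightarrow\ u\le g.\tag{16}$$

Taking $u=\mathbf 1$ gives $0\le g\le1$, and so $\bar g\le1-1/n$.

*Part 1.* For $b\neq s_1$, the series writes $g_b$ as a sum of positive terms, one for each walk from a rival to $b$ that avoids $s_1$. So $g_b=0$ exactly for supporters. Each term is a constant times the exponential of a linear function of $\mathbf y$. Hence every $g_b$ and $f_b$ is convex in $\mathbf y$. For $\gamma\ge0$, the condition $c(\mathbf y,W)\ge\gamma$ is the convex constraint $\bar g+\gamma\alpha_1f_{s_1}\le1-\gamma$. For $\gamma<0$, it always holds.

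*Part 2.* First take $\mathbf y=0$. Substitution in (3) shows that $h=(\mathbf 1-g)/(1+\alpha_1f_{s_1})$ solves $h=(I-\beta)Wh+\beta_{s_1}\mathbf e$, where $\mathbf e$ is the unit vector of $s_1$. So $h$ is the column of $P$ belonging to $s_1$, and $c_{s_1}=c(0,W)$.

Now let a sequence with effort vector $\mathbf y$ produce $\tilde W$. This matrix is stochastic and irreducible, so the preceding identity applies to it. It satisfies $\tilde w_{bd}\ge w_{bd}e^{-y_{db}}$ on $\mathcal E$. By the series, $g(0,\tilde W)\ge g(\mathbf y,W)$ and $f(0,\tilde W)\ge f(\mathbf y,W)$. Hence $c(0,\tilde W)\le c(\mathbf y,W)$.

*Part 3.* After the execution of $\mathbf y$, the matrices $\tilde W$ and $[w_{bd}e^{-y_{db}}]$ differ only in the columns of supporters. Since $g(\mathbf y,W)$ vanishes there, it also solves (3) for $\tilde W$ with zero effort, with the same $f$. So $c_{s_1}=c(\mathbf y,W)$.

Each step increases one coordinate $y_{db}$ for which $g_d>0$. No entry of $g$ or $f$ increases, and $f_b$ strictly decreases. Thus either $\bar g$ or $f_{s_1}$ strictly decreases, and (4) strictly increases. ∎

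**Proof of Lemma 3.** Solve (3) on the non-stubborn agents, with $g_{s_1}=0$ and $g_{s_2}$ as boundary values. This gives $g_v=g_{s_2}p_v$ for non-stubborn $v$, and $f_{s_i}=g_{s_2}p_{o_i}$.

The number $p_v(0,W)$ is the probability that the random walk with matrix $W$, started at $v$, next meets a stubborn agent at $s_2$. For $v=o_i$, the walk starts at $s_i$. So $p_v(\mathbf y,W)\le p_v(0,W)\le1$.

The equation at $s_2$ now gives $g_{s_2}=1/(1+\alpha_2(1-p_{o_2}))$. Also $\bar g=g_{s_2}\bar p$. Substitution in (4) yields $c=1-\Psi(p)$.

Every walk from $s_2$ to $v$ has length at least $\varphi_v$. Hence $p_v(\mathbf y,W)\le e^{-\varphi_v}p_v(0,W)\le e^{-\varphi_v}$.

For the converse, take a shortest-path tree of $\mathcal H$ rooted at $s_2$. It selects at most one entry in each row of $W$. Let these entries tend to one within $\mathcal W$. The tree path alone then shows that $p_v(\mathbf y,W)\to e^{-\varphi_v}$, simultaneously for all $v\in N$. Continuity and monotonicity of $\Psi$ give (8). ∎

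**Proof of Lemma 4.** $F$ is the minimum of finitely many nondecreasing affine functions. Every nonempty $Y\subseteq N$ has $\kappa(Y)\ge1$, so $F(z)=\mu(N)$ for large $z$.

Let $N_0$ be the set of nodes of $N$ reachable from $s_2$ along locked edges. Every $Y$ with $\kappa(Y)<\infty$ avoids $N_0$, and $\kappa(N\setminus N_0)<\infty$. Hence $F(0^+)=\mu(N_0)$.

The nesting follows by the usual submodularity argument. Compare $Y$ with $Y\cup Y'$ at $z$, and $Y'$ with $Y\cap Y'$ at $z'$. This gives

$$\frac{\mu(Y'\setminus Y)}{z}\le\kappa(Y\cup Y')-\kappa(Y)\le\kappa(Y')-\kappa(Y\cap Y')\le\frac{\mu(Y'\setminus Y)}{z'},$$

where the middle inequality is submodularity of $\kappa$. Since $z<z'$ and all masses are positive, $Y'\subseteq Y$. ∎
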